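# The Exact Search Exponent under Persistent Evaluator Bias in Trees with Independent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluator-guided search relies on scores whose systematic errors survive repeated evaluation. We determine what such errors cost a whole search in the classical model of a depth-$n$ tree with bounded i.i.d. edge rewards. Utility is average reward, expected scores may be off by $L$, and a pass/fail verifier accepts utility at least $\rho$. For every $\rho$ strictly between the mean and the optimal utility, the minimax number of requests is
$$\exp\{n[I(\rho)-I(\rho-2L)]+o(n)\},$$
where $I$ is the upper-tail rate function of the rewards. The lower bound covers all controllers, including those that backtrack, use rollouts or calibrate on other tasks. It holds even when the evaluator estimates the optimal downstream value. A beam search that branches at only some depths attains the bound without knowing $L$, $\rho$ or the reward law. Pruning each level by score gap has best worst-case exponent $I(\rho)-I(\rho-4L)$. We also determine the optimal utility without a verifier and, for noiseless prefix evaluators, the cost exponent per level when the bias in total reward does not grow with depth.

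## 1 Introduction

Tree search lets an agent keep several partial solutions and spend its requests on those an evaluator prefers (Yao et al., 2023). Part of the evaluator's error is systematic, so asking again does not remove it. Qian et al. (2026) model this by letting each expected score miss the true value by up to $L$. On one frontier, they show that values differing by at most $2L$ can be indistinguishable, while a difference above $4L$ permits certified deletion. Their method, PAC-CF, prunes candidates that trail the leader by more than a calibrated margin.

One frontier does not determine what bias does to a search. A controller can postpone a decision, return to an abandoned branch, or judge a candidate through its descendants. How many requests does bias $L$ force on the best controller, and which pruning rule attains that number?

We answer both questions, to leading exponential order, for trees with i.i.d. rewards. Up to a factor $e^{o(n)}$, the optimal budget is
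$$\frac{\Pr(\text{a fixed trajectory has utility at least }\rho-2L)}{\Pr(\text{a fixed trajectory has utility at least }\rho)}.$$
All results concern this model and worst-case bias. The contributions are:

- **Lower bound:** We construct one evaluator against which every controller needs this budget. Its scores are built from a second i.i.d. reward tree, tied to the true tree by martingale couplings.
- **Algorithm:** Top-$K$ pruning attains the bound once the branching rate is reduced. Trying many rates removes the need to know $L$.
- **Utility and depth:** Without a verifier, we find the optimal utility at every exponential budget. For noiseless prefix evaluators whose bias in total reward is a large constant $\ell$, the cost per level of top-down search is $e^{(2+o(1))I'(\rho)\ell}$.
- **Score-gap pruning:** Applied to whole levels, the gap rule pays $4L$ in the exponent where the optimal controller pays $2L$.

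## 2 Related Work

**Search and pruning in random trees.** Karp and Pearl (1983), Aldous (1992) and Pemantle (2009) study the cost of finding good paths in trees with independent edge weights. Bérard and Gouéré (2010) show that a beam of width $K$ loses order $(\log K)^{-2}$ reward per step. Pain (2016) treats the Brownian analogue of score-gap pruning. These works assume exact scores, under which any fixed suboptimal reward rate is reached with linearly many expansions. Our path-counting estimates are versions of classical ones (Biggins, 1977).

**Search under evaluator error.** Heuristic errors proportional to depth can make A* exponential (Pearl, 1984). Du et al. (2020) prove exponential lower bounds for all algorithms under misspecified values, using worst-case instances. Rohatgi et al. (2025) analyze a backtracking sampler with an imperfect value function, and He et al. (2026) analyze beam search under reward-model error. We know of no earlier result giving the optimal exponent over all controllers for i.i.d. rewards with adversarial bias.

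Hiding an objective inside an oracle's error band is a standard lower-bound method (for example, Singer and Vondrák, 2015). Here the objective cannot be designed, and its additive structure lets descendants carry information about their ancestors. The new step is a construction that hides this information. It uses Strassen's (1965) theorem and the known convex ordering of normalized exponentials (see Hirsch et al., 2011).

## 3 Preliminaries

**Tasks.** A task is a complete $b$-ary tree of depth $n$, with $b\ge2$. Edge rewards are independent copies of a nonconstant variable $\xi\in[0,1]$, with mean $m$ and essential supremum $\bar x$. A node $v$ has depth $|v|$ and accumulated reward $S(v)$. A leaf $z$ has utility $U(z)=S(z)/n$. Put
$$\varphi(\lambda)=\log\mathbb E e^{\lambda\xi},\qquad I(x)=\sup_{\lambda\ge0}\{\lambda x-\varphi(\lambda)\}.$$
The function $I$ vanishes up to $m$ and is strictly convex on $[m,\bar x)$. For $x<\bar x$, the supremum is attained at $\lambda=I'(x)$. For $0<h\le\log b$, define
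$$\rho_h=\sup\{x:I(x)\le h\},\qquad \rho^*=\rho_{\log b}.$$
The best utility in the tree converges in probability to $\rho^*$. We fix a target $\rho\in(m,\rho^*)$. A *verifier* reports only whether a leaf is *accepted*, meaning $U(z)\ge\rho$.

**Evaluators.** The downstream value of a node is one of
$$\mu^{\rm avg}(v)=\frac{S(v)+m(n-|v|)}n,\qquad \mu^{\rm opt}(v)=\max_{\text{leaves }z\text{ in the subtree of }v}U(z).$$
Unless stated otherwise, results hold for both choices of $\mu$. We use the error model of Qian et al.

**Assumption 1 (Bounded bias).** Given the tree, the evaluator's seed and the history, a score requested at $v$ has mean within $L$ of $\mu(v)$. Its centered residual is $\sigma^2$-sub-Gaussian.

An evaluator is *noiseless* if the residual is zero.

**Controllers.** A controller is any adaptive randomized procedure that makes at most $B$ requests and returns a leaf. A request scores a node or verifies a leaf. Rewards are not otherwise observed.

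Except in Theorem 3, the reward law, $b$, $\rho$, $L>0$ and $\sigma$ are fixed as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

**Running example.** Take $b=2$, fair-coin rewards, $\rho=0.9$ and $L=0.05$. Blind sampling needs about $e^{0.368n}$ requests. The best level-wide gap rule needs about $e^{0.286n}$, and the optimal controller needs about $e^{0.175n}$.

## 4 Methodology

### 4.1 The optimal budget

Write
$$\Gamma(\rho,L)=I(\rho)-I(\rho-2L).$$
This is continuous and strictly increasing in $\rho$ on $(m,\rho^*]$.

**Theorem 1 (Exact search exponent).** Let $B=\lfloor e^{\kappa n}\rfloor$ with $\kappa>0$.

1. If $\kappa>\Gamma(\rho,L)$, Algorithm 1 returns an accepted leaf w.h.p., uniformly over evaluators satisfying Assumption 1.
2. If $\kappa<\Gamma(\rho,L)$, there is a noiseless evaluator satisfying Assumption 1 against which the success probability tends to zero, uniformly over controllers. Its scores are fixed before the search begins.

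*Proof: Appendices B.1 and B.4.*

When $2L\ge\rho-m$, the exponent is $I(\rho)$, so the evaluator gives no exponential saving over blind sampling. Calibration on independent tasks cannot evade part 2, because those tasks can be treated as the controller's internal randomness.

**Theorem 2 (Optimal utility without a verifier).** Suppose that only scores may be requested, and $B=\lfloor e^{\kappa n}\rfloor$ with $\kappa>0$. Let
$$r(\kappa)=\sup\{x\in(m,\rho^*):\Gamma(x,L)\le\kappa\}.$$
Under Assumption 1,
$$\lim_{n\to\infty}\ \sup_{\rm controllers}\ \inf_{\rm evaluators}\ \mathbb E\,U=\max\{m,\ r(\kappa)-2L\}.$$

*Proof: Appendices B.1 and B.4.*

In particular, scoring the entire tree guarantees only $\max\{m,\rho^*-2L\}$ in the limit.

### 4.2 Thinned beam search

Let $T_h$ be the following subtree. At depth $t$, include all children of the included nodes if
$$\lfloor ht/\log b\rfloor>\lfloor h(t-1)/\log b\rfloor.$$
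Otherwise include only their first children. Every node of $T_h$ then has between $e^{hj}/b$ and $be^{hj}$ descendants in $T_h$ at distance $j$, for each $j$ up to its remaining depth.

> **Algorithm 1: Thinned beam search**
>
> **Require:** budget $B$. Set $K=\lfloor B/(2bn^5)\rfloor$.
>
> 1. For each $h=(i/j)\log b$ with $1\le i\le j\le n$, start a separate beam at the root.
> 2. At each depth, score every $T_h$-child of that beam $n^2$ times. Retain the $K$ highest averages, or all the children if there are fewer.
> 3. If a verifier is available, check all retained leaves and return an accepted one if there is any.
> 4. Otherwise return the retained leaf with the highest average.

The algorithm makes at most $n^2(bn^3K+K)\le B$ requests.

Thinning limits the number of competitors. When $h$ is just above $I(\rho)$, the subtree still contains an accepted path. At each depth, at most about $e^{n\Gamma(\rho,L)}$ nodes are close enough to that path to outscore it.

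### 4.3 An evaluator that withstands rollouts

A natural adversary would hold a score on a fixed line until the true value leaves the error band. This leaks information: the time a rollout takes to leave the band indicates where it started. We instead draw all scores from a decoy tree whose law does not depend on the hidden bias.

**Lemma 1 (Reward coupling).** For $\lambda>0$ and $0\le\alpha\le\lambda$, there is a coupling $\pi_{\lambda,\alpha}$ of two copies $\xi,\xi'$ of the reward such that
$$\mathbb E[e^{\lambda\xi-\varphi(\lambda)}\mid\xi']=e^{\alpha\xi'-\varphi(\alpha)}.$$
For $\alpha=\lambda$ we take $\xi=\xi'$.

*Proof: Appendix B.2.*

Fix parameters
$$m<s<\rho^*,\qquad 0<\lambda_0<I'(s),\qquad \lambda_1>0,\qquad 0<\delta\le\tfrac12(s-\varphi'(\lambda_0)).$$

**The decoy.** Draw i.i.d. copies $\xi'_e$ of the reward on all edges, and let $\Xi$ denote this family. Set $Z(\text{root})=0$. For an edge $e$ from $v$ to a child $c$, set
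$$Z(c)=\min\{Z(v)+\xi'_e,\ s|c|\}.$$
Thus $q(v)=Z(v)-s|v|$ is never positive. Define a weight by
$$\chi(q)=\begin{cases}(1+\delta)^{\lceil q\rceil},&-\sqrt n<q\le0,\\0,&q\le-\sqrt n.\end{cases}$$

**The true rewards.** Generate these from the root downward, with fresh randomness on each edge. Write $D(v)=S(v)-Z(v)$. On an edge $e$ leaving $v$:

- If $D(v)<1$, set $\xi_e=\xi'_e$.
- Otherwise draw $\xi_e$ given $\xi'_e$ from $\pi_{\lambda,(1-\chi(q(v)))\lambda}$. Here $\lambda=\lambda_0$ if $D(v)<\sqrt n$, and $\lambda=\lambda_1$ if $D(v)\ge\sqrt n$.

Far below the line of slope $s$, the decoy follows the true rewards. As it approaches the line, it is gradually decoupled from them. The hidden quantity $D$ selects the coupling but changes neither marginal.

**Lemma 2 (Decoy bounds).** The true rewards are i.i.d. with the required law. Those below any node $v$ are independent of all randomness on the other edges. Also $D\ge0$ everywhere. For large $n$, every node $v$ and every $y\ge0$,
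$$\mathbb E[e^{\lambda_1D(v)}\mid\Xi]\le\exp\{n[\varphi(\lambda_1)-\lambda_1(s-\delta)+I(s)]+C\sqrt n\},\tag{1}$$
$$\Pr(D(v)\ge y,\ D<\sqrt n\text{ at all proper ancestors of }v\mid\Xi)\le Ce^{-\lambda_0y}.\tag{2}$$
The constant $C$ depends only on the reward law and the four parameters.

*Proof: Appendix B.3.*

Both bounds are conditional on the whole decoy tree. They therefore apply to a node selected by any amount of exploration of that tree.

### 4.4 Bounded bias over long horizons

Now let the bias in total reward be a constant $\ell$, so that $L=\ell/n$. In this subsection:

- The value is $\mu^{\rm avg}$ and the evaluator is noiseless.
- The evaluator is a *prefix evaluator*: a node's score depends only on the rewards along its path and on a seed independent of the tree.
- The controller is *top-down*: it scores a node below the first level only after its parent, and scores a leaf before verifying or returning it.

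Let $W(\ell)$ be the infimum of those $W$ for which, for all large $n$, some such controller with budget $Wn$ returns an accepted leaf with probability at least $1/2$ against every such evaluator.

**Theorem 3 (Cost per level).** Under these restrictions,
$$\lim_{\ell\to\infty}\frac{\log W(\ell)}{\ell}=2I'(\rho).$$

*Proof: Appendix B.5.*

This agrees with the formal limit of $n\Gamma(\rho,\ell/n)$. A large fixed bias multiplies the cost per level by a factor that does not grow with depth.

## 5 Comparison with Score-Gap Pruning

The rule $\mathrm{Gap}(h,\tau)$ proceeds level by level in $T_h$. It scores all children of its retained nodes, and keeps those within $\tau$ of the best score at that depth. Evaluators in this section are noiseless and satisfy Assumption 1.

**Theorem 4 (Exponent of score-gap pruning).** Put $\Gamma_{\rm gap}=I(\rho)-I(\rho-4L)$.

1. Fix $0<h\le\log b$ and $\tau\ge0$. If $h<I(\rho)$ or $\tau<2L$, some evaluator makes $\mathrm{Gap}(h,\tau)$ retain no accepted leaf w.h.p. Otherwise some evaluator makes it score at least $e^{n(\Gamma_{\rm gap}-o(1))}$ nodes w.h.p.
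2. For each $\kappa>\Gamma_{\rm gap}$, there are $h$ and $\tau$ for which, against every evaluator, the rule w.h.p. retains an accepted leaf and scores at most $e^{\kappa n}$ nodes.
3. Suppose $h=\log b$ and $\rho>\rho^*-2L$. There is a single evaluator under which, w.h.p., every margin either retains no accepted leaf or scores at least
$$\exp\{n[\log b-I(2\rho^*-\rho-4L)-o(1)]\}$$
nodes.

*Proof: Appendix B.6.*

We have $\Gamma_{\rm gap}>\Gamma(\rho,L)$ whenever $\rho-2L>m$, which is exactly when the evaluator offers an exponential saving. The exponent in part 3 is at least $\Gamma(\rho^*,L)>\Gamma(\rho,L)$. In that case, even choosing the margin in hindsight for each task leaves an exponential loss.

| Setting | Worst-case budget exponent |
|---|---|
| Exact scores | $0$ |
| Bias $L$, best controller | $I(\rho)-I(\rho-2L)$ |
| Bias $L$, best $\mathrm{Gap}(h,\tau)$ | $I(\rho)-I(\rho-4L)$ |
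| Verifier only | $I(\rho)$ |

**Limitations and scope.** Rewards are additive and i.i.d., and only leading exponents are determined. A practical evaluator may be far more benign than the worst case. A verifier that returns exact utilities is not covered. Theorem 4 concerns level-wide frontiers, whereas PAC-CF filters sibling sets inside another controller. The lower bounds of Theorems 1 and 2 apply to both arrangements.

## 6 Conclusion

With i.i.d. rewards, persistent bias has an exact exponential price: the ratio of the probabilities of reaching utility $\rho-2L$ and utility $\rho$. Backtracking, rollouts and calibration cannot improve this exponent in the worst case. Reduced branching followed by rank-based pruning attains it. The two constants of the single-frontier analysis both reappear, with $2L$ governing optimal search and $4L$ governing level-wide score-gap pruning.

## A Notation and Path Estimates

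### A.1 Centered scores

Write $n\mu(v)=S(v)+c_{|v|}+\eta(v)$. For $\mu^{\rm avg}$, take $c_t=m(n-t)$ and $\eta=0$. For $\mu^{\rm opt}$, take $c_t=\rho^*(n-t)$. In both cases $\eta(v)$ depends only on rewards below $v$ and vanishes at leaves.

Put $X=S+\eta$. In the proofs we multiply scores by $n$ and subtract $c_t$. Scores then estimate $X$ with bias at most $Ln$, and a margin $\tau$ becomes $\tau n$.

Let $\theta=I'(\rho^*)$ if $\rho^*<\bar x$, and $\theta=\infty$ otherwise. Then
$$\mathbb E e^{\alpha\eta(v)}\le1\qquad\text{for every finite }\alpha\in[0,\theta].\tag{3}$$
Only $\mu^{\rm opt}$ needs checking. If $\rho^*=\bar x$, then $\eta\le0$. Otherwise, bounding the maximum by a sum gives
$$\mathbb E e^{\theta\eta(v)}\le\big(be^{\varphi(\theta)-\theta\rho^*}\big)^{n-|v|}=1,$$
and Jensen's inequality covers smaller $\alpha$.

### A.2 Lemma 3: statement and proof

**Lemma 3 (Few high nodes).** Fix $0<h\le\log b$.

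1. If $x<\rho^*$, $I(x)\le h$ and $y\ge0$, the expected number of depth-$t$ nodes of $T_h$ with $X\ge xt-yn$ is at most $be^{n[h-I(x-y)]}$.
2. W.h.p., every node $v$ of $T_h$ has $X(v)\le\rho_h|v|+\sqrt n$.

*Proof.* For part 1, take $\alpha=I'(x-y)\le\theta$. Since $S(v)$ and $\eta(v)$ are independent, Markov's inequality and (3) bound the expectation by
$$b\exp\{t[h+\varphi(\alpha)-\alpha x]+\alpha yn\}.$$
The coefficient of $t$ is at least $h-I(x)\ge0$. Replacing $t$ by $n$ gives the claim.

Part 2 is immediate if $\rho_h=\bar x$. Otherwise take $\alpha=I'(\rho_h)\in(0,\theta]$, for which $h+\varphi(\alpha)-\alpha\rho_h=0$. The expected number of violations at each depth is at most $be^{-\alpha\sqrt n}$. ∎

### A.3 Lemma 4: statement and proof

Call a root-to-leaf path an *$(x,\delta)$-path* if $|S(v)-x|v||\le\delta n$ at all its nodes.

**Lemma 4 (Many regular paths).** Fix $0<h\le\log b$, $x\in(m,\rho_h)$ and $\delta>0$. There is $c>0$ such that, for large $n$, with probability at least $1-\exp(-e^{cn})$, the number of $(x,\delta)$-paths in $T_h$ is at least $e^{n[h-I(x)-\delta]}$.

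*Proof.* Let $\alpha=I'(x)$, $j=\lceil\varepsilon n\rceil$ and $k=n-j$, for a small fixed $\varepsilon>0$. Fix a depth-$j$ node of $T_h$. Let $N$ count its continuations to leaves of $T_h$ whose partial reward sums stay within $n^{2/3}$ of the line of slope $x$.

Under the reward law tilted by $e^{\alpha\xi-\varphi(\alpha)}$, the mean is $x$. Kolmogorov's inequality shows that a continuation then qualifies with probability $1-o(1)$. Undoing the tilt gives
$$\mathbb EN\ge e^{k[h-I(x)]-O(n^{2/3})}.$$

Any $i$ consecutive edges of a qualifying continuation have total reward at least $xi-2n^{2/3}$. This has probability at most $e^{-iI(x)+2\alpha n^{2/3}}$. Two continuations sharing exactly $i$ edges consist of disjoint stretches of lengths $i$, $k-i$ and $k-i$. There are at most $b^3e^{h(2k-i)}$ such pairs. Since $h>I(x)$,
$$\mathbb EN^2\le\sum_{i=0}^k e^{(2k-i)[h-I(x)]+O(n^{2/3})}\le e^{2k[h-I(x)]+O(n^{2/3})}.$$

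The Paley–Zygmund inequality gives $\Pr(N\ge\mathbb EN/2)\ge e^{-O(n^{2/3})}$. There are at least $e^{hj}/b$ independent depth-$j$ subtrees, so one of them satisfies this event with the stated probability. The first $j$ edges add a deviation of at most $j$. Taking $\varepsilon$ small completes the proof. ∎

One consequence is that, for each $\delta>0$,
$$\text{w.h.p. }\ \eta(v)\ge-\delta n\ \text{ for all }v.\tag{4}$$
For $\mu^{\rm opt}$, this is automatic when $n-|v|\le\delta n$. For the other nodes, apply Lemma 4 to their full subtrees, with $x\ge\rho^*-\delta/2$ and tolerance $\delta/2$. Then take a union bound over at most $b^{n+1}$ nodes.

## B Proofs of the Search Bounds

### B.1 Achievability in Theorems 1 and 2

Let $\kappa>\Gamma(\rho,L)$. Choose a rational multiple $h$ of $\log b$ and a number $\delta>0$ such that
$$I(\rho)<h\le\log b,\qquad \rho+\delta<\rho_h,\qquad h-I(\rho-2L-4\delta)<\kappa.$$
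Algorithm 1 uses this $h$ for all large $n$.

An average of $n^2$ scores misses $X$ by more than $(L+\delta)n$ with probability at most $2e^{-n^2\delta^2/(2\sigma^2)}$, and never if $\sigma=0$. There are $e^{O(n)}$ averages, so w.h.p. none does.

By Lemma 4 and (4), w.h.p. $T_h$ contains a $(\rho+\delta,\delta)$-path along which $X\ge\rho t-2\delta n$ at each depth $t$. Its leaf is accepted. A node that ties or outscores this path at depth $t$ must have
$$X\ge\rho t-(2L+4\delta)n.$$
By Lemma 3 and Markov's inequality, w.h.p. every depth has fewer than $K=e^{\kappa n-o(n)}$ such nodes. The path is therefore never pruned. This proves Theorem 1(1).

Without a verifier, the returned leaf scores at least as high as this path's leaf. Its utility is therefore at least $\rho-2L-2\delta$ w.h.p. Any $\rho\in(m,r(\kappa))$ and any small $\delta$ may be used. Returning a fixed leaf gives expected utility $m$. The better of these two controllers attains the value in Theorem 2. ∎

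### B.2 Proof of Lemma 1

For $\alpha=0$, use independent copies. For $0<\alpha<\lambda$, consider
$$A=e^{\alpha\xi-\varphi(\alpha)},\qquad A'=e^{\lambda\xi-\varphi(\lambda)}.$$
Both have mean one and are increasing in $\xi$. As functions on the real line, they cross once, at a common value $a_0$. The difference $A'-A$ has the sign of $A-a_0$. Hence, for convex $f$ with right derivative $f'$,
$$f(A')-f(A)\ge f'(A)(A'-A)\ge f'(a_0)(A'-A).$$
It follows that $\mathbb Ef(A)\le\mathbb Ef(A')$.

Strassen's theorem states that two integrable real variables satisfying this inequality for all convex $f$ have a coupling with $\mathbb E[A'\mid A]=A$. In that coupling, recover $\xi'$ from $A$ and $\xi$ from $A'$ by inverting the two strictly increasing functions. ∎

### B.3 Proof of Lemma 2

**Marginals.** Reveal the randomness edge by edge, with ancestors before descendants. The coupling on an edge is determined by earlier edges, and its decoy reward is fresh. Its true reward therefore has the required conditional law, which proves that the true rewards are i.i.d. Revealing the edges below $v$ last gives the independence claim.

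Every increment $\Delta Z$ lies in $[0,1]$ and is at most $\xi'_e$. If $D(v)<1$, then $\xi_e=\xi'_e$ and $D$ cannot decrease. Otherwise it decreases by at most one. Thus $D\ge0$. Also $\Delta D\le1$ and $|\Delta q|\le1$.

**One step.** For $q\le0$, define
$$g(q)=\int_{-\infty}^q(1+\delta)^{\lceil x\rceil}\,dx\in[0,2/\delta].$$
Consider an edge leaving $v$, and write $\chi=\chi(q(v))$. If $q(v)>-\sqrt n$, the integrand stays within $\delta\chi$ of $\chi$ during the step. Otherwise it is at most $(1+\delta)^{2-\sqrt n}\le1/n$. In both cases,
$$\Delta g\le\chi(\Delta q+\delta)+1/n.\tag{5}$$

The cap on $Z$ can bind only when $q(v)>-1$, and then $\chi=1$. Hence on every edge,
$$(1-\chi)\xi'_e=(1-\chi)\Delta Z.$$

Condition on $\Xi$ and on the true rewards down to $v$. Suppose $D(v)\ge1$, let $\lambda$ be the parameter used at $v$, and put $\alpha=(1-\chi)\lambda$. Lemma 1 gives
$$\mathbb Ee^{\lambda\Delta D}=\exp\{\varphi(\lambda)-\varphi(\alpha)-\lambda\chi\Delta Z\}.$$
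Let $H=D+g(q)$. Since $\Delta Z=s+\Delta q$, inequality (5) cancels the dependence on the decoy step:
$$\mathbb Ee^{\lambda\Delta H}\le\exp\{\varphi(\lambda)-\varphi(\alpha)-(\lambda-\alpha)(s-\delta)+\lambda/n\}.\tag{6}$$

**Proof of (1).** Put $a=\varphi(\lambda_1)-\lambda_1(s-\delta)+I(s)\ge0$. We have $\alpha(s-\delta)-\varphi(\alpha)\le I(s)$. So when $D(v)\ge\sqrt n$, the exponent in (6) is at most $a+\lambda_1/n$.

When $D(v)<\sqrt n$, each child has $H\le\sqrt n+1+2/\delta$. Along a fixed path $(v_t)$, the quantities $F_t=\mathbb E[e^{\lambda_1H(v_t)}\mid\Xi]$ therefore satisfy
$$F_{t+1}\le e^{a+\lambda_1/n}F_t+e^{\lambda_1(\sqrt n+1+2/\delta)}.$$
Iterating at most $n$ times and using $D\le H$ gives (1).

**Proof of (2).** Write $\lambda=\lambda_0$. Convexity gives
$$\varphi(\lambda)-\varphi(\alpha)\le\lambda\chi\varphi'(\lambda)\le\lambda\chi(s-2\delta).$$
When $1\le D(v)<\sqrt n$, the exponent in (6) is therefore at most $-\lambda\delta\chi+\lambda/n$.

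When $D(v)<1$, the quantity $D$ changes only if the cap binds, so $\Delta D\le\chi$. By (5), $\Delta H\le3\chi+1/n$. Moreover $H(v)\le1+2/\delta$. Define the finite constant
$$C_1=e^{\lambda(1+2/\delta)}\sup_{0<x\le1}\frac{e^{3\lambda x}-e^{-\lambda\delta x}}{1-e^{-\lambda\delta x}}.$$
In both cases, a child $c$ satisfies
$$\mathbb Ee^{\lambda H(c)}\le e^{\lambda/n}\big[e^{-\lambda\delta\chi}e^{\lambda H(v)}+(1-e^{-\lambda\delta\chi})C_1\big].$$

Along a fixed path, let
$$G_t=\mathbb E\big[e^{\lambda H(v_t)}\mathbf 1\{D(v_j)<\sqrt n\text{ for all }j<t\}\mid\Xi\big].$$
Since $\chi$ is determined by $\Xi$, the preceding inequality gives $G_{t+1}\le e^{\lambda/n}\max\{G_t,C_1\}$. As $G_0\le C_1$, we get $G_t\le e^\lambda C_1$ for $t\le n$. Markov's inequality proves (2). ∎

### B.4 Converses in Theorems 1 and 2

We first record a consequence of (2). Suppose a leaf $z$ is chosen using only $\Xi$ and independent randomness. Summing (2) over the possible first ancestors with $D\ge\sqrt n$, and using $Z(z)\le sn$, gives
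$$\Pr(U(z)>s+n^{-1/2})\le Cne^{-\lambda_0\sqrt n}.\tag{7}$$

**Proposition 5.** Suppose $m<s<\rho<\rho^*$, $\rho-s<2L$ and $\kappa<I(\rho)-I(s)$. There is a noiseless evaluator against which every controller with budget $e^{\kappa n}$ and a verifier at level $\rho$ returns utility at most $s+n^{-1/2}$ w.h.p.

*Proof.* Use the decoy construction with $\lambda_1=I'(\rho)$ and any admissible $\lambda_0$. Take $\delta$ small enough that
$$\kappa<I(\rho)-I(s)-\lambda_1\delta.$$
Given the task, the evaluator draws the decoy from its conditional law.

Put $\varepsilon=2L-(\rho-s)>0$. The *ideal score* of $v$ is $Z(v)+(L-\varepsilon)n$. The evaluator reports the nearest point to it in $[X(v)-Ln,X(v)+Ln]$, so Assumption 1 always holds.

Call $v$ *flagged* if
$$X(v)-Z(v)=D(v)+\eta(v)\ge(\rho-s)n.$$
By (4) and $D\ge0$, w.h.p. $X-Z\ge-\varepsilon n$ everywhere. On that event, every unflagged node receives its ideal score. Every accepted leaf is flagged, because $Z\le sn$ there.

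We may assume that the controller scores a node only after its ancestors, and scores a leaf before verifying it. It then scores at most $(n+1)B$ distinct nodes. Consider its *ideal run*, in which all scores are ideal and the verifier always rejects. Let $v_j$ be the $j$-th distinct node scored in this run.

The event $\{v_j=v\}$ depends only on the controller's randomness and on decoy rewards not below $v$. By Lemma 2, $\eta(v)$ is independent of this event and $D(v)$ jointly. Markov's inequality, (1) and (3) give
$$\Pr(v_j=v,\ v\text{ flagged})\le\Pr(v_j=v)\,e^{-n[I(\rho)-I(s)-\lambda_1\delta]+C\sqrt n}.$$
Here we used $\lambda_1\rho-\varphi(\lambda_1)=I(\rho)$.

Summing over $v$ and $j$ shows that w.h.p. the ideal run scores no flagged node. So w.h.p. the real and ideal runs receive identical answers and return the same leaf. The ideal output satisfies (7). All bounds are uniform over controllers. ∎

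**Theorem 1(2).** Apply Proposition 5 with $s$ slightly above $\max\{m,\rho-2L\}$. Since $s<\rho$, the output is w.h.p. not accepted. ∎

**Theorem 2.** Fix $s$ with $\max\{m,r(\kappa)-2L\}<s<\rho^*$. It suffices to construct an evaluator under which every controller has $U\le s+o(1)$ w.h.p.

Suppose first that $s+2L\le\rho^*$. Since $s+2L>r(\kappa)$, we have $I(s+2L)-I(s)>\kappa$. Apply Proposition 5 with $\rho$ slightly below $s+2L$.

Now suppose that $s+2L>\rho^*$. Use the decoy construction with $\lambda_1=\lambda_0$. The quantity $D$ can change only on an edge leaving a node with $q>-\sqrt n$. By Lemma 3(2) for $\mu^{\rm avg}$, w.h.p. $S(c)\le\rho^*|c|+\sqrt n$ for all $c$. At the lower end $c$ of any such edge, we then have
$$D(c)=S(c)-s|c|-q(c)\le(\rho^*-s)n+2\sqrt n+1<2Ln.$$
Thus w.h.p. $0\le D\le2Ln$ throughout the tree.

Let the evaluator compute the chosen value $\mu$ with $Z$ in place of $S$, add $L$, and clip the result to the permitted interval. For either choice of $\mu$, w.h.p. no score is clipped. The unclipped scores depend only on $\Xi$, so (7) applies regardless of the budget. ∎

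### B.5 Proof of Theorem 3

**Upper bound.** Fix a large $A$ with $\rho+3/A<\rho^*$, and let $k=\lceil A\ell\rceil$. Divide the depth into blocks of length $k$. In each block, run Algorithm 1 without a verifier, and start the next block at the node it returns. The algorithm compares scores only at equal depths, so the unknown reward accumulated before the block is irrelevant. Complete any last partial block arbitrarily.

Within a block, the normalized bias is at most $1/A$. Give the block budget $e^{\kappa k}$, where
$$\kappa=\frac2A I'(\rho+3/A)>\Gamma(\rho+3/A,1/A).$$
By Appendix B.1, there is an event on which the block gains at least
$$(\rho+3/A)k-2\ell\ge(\rho+1/A)k$$
for all permitted noiseless scores. This event depends only on the block's rewards, and its probability tends to one as $\ell\to\infty$.

With a prefix evaluator, each block's root is chosen independently of deeper rewards. These events are therefore independent across blocks. Rewards are nonnegative, so for large fixed $\ell$ the law of large numbers shows that the final leaf is accepted w.h.p. Hence $W(\ell)\le e^{\kappa k}$. Letting $\ell\to\infty$ and then $A\to\infty$ gives the upper bound.

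**Lower bound.** Following the counting idea of Pemantle (2009), we show that an accepted path needs many rare discoveries. Fix $0<\lambda_0<I'(\rho)$ and $s\in(\varphi'(\lambda_0),\rho)$.

Run the decoy construction with $\lambda_1=\lambda_0$. Call the first node on a path with $D>2\ell$ an *escape*. At an escape $r$, restart the construction with $Z(r)=S(r)$ and with the cap $S(r)+s(t-|r|)$ at depth $t$. The nodes below a starting node, down to and including the next escapes, form its *episode*.

The rewards remain i.i.d. The evaluator reports $Z+\ell$, which is within $\ell$ of $S$. It is a prefix evaluator, because each $\xi'_e$ can equally be drawn given $\xi_e$ under the coupling in use.

Within an episode, $S(v)-s|v|$ rises by at most $2\ell+1$ above its starting value. An accepted path must therefore contain escapes from at least
$$\frac{(\rho-s)n}{2\ell+1}-1\tag{8}$$
different episodes.

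Replace the verifier by one that always rejects. If the original run succeeds, the modified run scores an accepted leaf, and hence all escapes on its path. We bound the number of episodes in which the modified run finds an escape.

Fix a node $r$. Condition on the controller's randomness and on all randomness not below $r$, and suppose that $r$ starts an episode. Consider the ideal run in which the construction below $r$ is never restarted. It scores distinct nodes $v_1,\dots,v_N$ below $r$, determined by the decoy rewards $\Xi$ there.

Let $T$ be the first index at which $v_T$ is an escape, with $T=\infty$ if there is none. The modified run scores the same nodes through index $T$. It therefore scores at least $N_r=\min\{N,T\}$ nodes of this episode.

For $\sqrt n>2\ell$, inequality (2) shows that each $v_j$ is an escape with conditional probability at most $p=Ce^{-2\lambda_0\ell}$. Take $\ell$ large and put $M=\lfloor1/(2p)\rfloor$. Then
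$$\Pr(T\le M\mid\Xi)\le p\min\{N,M\}\le\tfrac12,\qquad\text{so}\qquad\mathbb E[N_r\mid\Xi]\ge\tfrac12\min\{N,M\}.$$
Together these give $\Pr(T\le M)\le2p\,\mathbb EN_r$. Also
$$\Pr(M<T<\infty)\le\frac{\mathbb EN_r}{M+1}\le2p\,\mathbb EN_r.$$

Episodes are disjoint. Summing over $r$, the expected number of episodes in which an escape is found is at most $4pWn$. By (8) and Markov's inequality, success probability $1/2$ for all large $n$ requires
$$W\ge\frac{\rho-s}{8C(2\ell+1)}\,e^{2\lambda_0\ell}.$$
Let $\ell\to\infty$ and then $\lambda_0\uparrow I'(\rho)$. ∎

### B.6 Proof of Theorem 4

**Failure in part 1.** If $h<I(\rho)$, the expected number of accepted leaves in $T_h$ is at most $be^{n[h-I(\rho)]}\to0$.

If $\tau<2L$, report $X+Ln$ on the path of first children and $X-Ln$ elsewhere. Fix $\delta>0$ with $3\delta<2L-\tau$. By (3) and (4), w.h.p. $|\eta|\le\delta n$ on this path and at its siblings. The path then leads its siblings by more than $\tau n$ at every depth, so it alone survives. Its utility tends to $m<\rho$.

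**Cost in part 1.** At depth $t$, report the point of $[X-Ln,X+Ln]$ nearest to
$$y_t=\rho_ht+\sqrt n-Ln.$$
By Lemma 3(2), w.h.p. every node of $T_h$ receives the score $\min\{y_t,X+Ln\}$. In particular, no score exceeds $y_t$.

By (4), w.h.p. every $(x,\delta)$-path has $X\ge xt-2\delta n$ at each depth $t$. For $x<\rho_h$, its scores are then at least $y_t-\tau n$ whenever
$$\rho_h-x+3\delta\le2L+\tau.\tag{9}$$
All such paths survive, simultaneously for all $\tau\ge0$ satisfying (9).

Fix $\tau_1\ge0$, take $x$ slightly above $\max\{m,\rho_h-2L-\tau_1\}$, and take $\delta$ small. By Lemma 4, w.h.p. every margin $\tau\ge\tau_1$ retains at least
$$\exp\{n[h-I(\rho_h-2L-\tau_1)-o(1)]\}\tag{10}$$
paths. Put $\tau_1=2L$. If $h\ge I(\rho)$, then $\rho_h\ge\rho$, and convexity gives
$$h-I(\rho_h-4L)\ge I(\rho_h)-I(\rho_h-4L)\ge\Gamma_{\rm gap}.$$

**Part 2.** Choose $h>I(\rho)$ with $\rho_h\le\rho+\delta$, and set $\tau=2L+4\delta$. By Lemma 4 and (4), w.h.p. $T_h$ has an accepted path with $X\ge\rho t-2\delta n$ at each depth $t$. By Lemma 3(2), w.h.p. all its depth-$t$ nodes have $X\le\rho t+2\delta n$. The accepted path therefore survives.

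Every retained node then has $X\ge\rho t-(4L+6\delta)n$. By Lemma 3(1), w.h.p. the number of scored nodes is at most
$$\exp\{n[h-I(\rho-4L-6\delta)+o(1)]\}.$$
Take $\delta$ small and $h$ close to $I(\rho)$.

**Part 3.** Use the evaluator defined by $y_t$, with $h=\log b$, except at depth $n-1$. There, report $X-Ln$ for nodes with an accepted child and $X+Ln$ for all others. Put $\tau_0=2L-(\rho^*-\rho)>0$.

For small $\delta$, Lemma 4 and (9) give a $(\rho-2\delta,\delta)$-path that is scored at depth $n-1$ under every margin. Its node at that depth has no accepted child, and its score is at least $(\rho+L-4\delta)n-1$. Every node with an accepted child scores at most $(\rho^*-L)n+\sqrt n$. Thus each margin $\tau\le\tau_0-5\delta$ loses all accepted leaves.

For larger margins, apply the count (10) with $\tau_1=\tau_0-5\delta$. The depth-$(n-1)$ nodes of those paths are all scored, which reduces the count by at most a factor $b$. Letting $\delta\downarrow0$ gives the exponent $\log b-I(2\rho^*-\rho-4L)$. ∎
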